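# Sharp Stepsize Conditions for Convergence of a Descent Algorithm for Linearly Constrained Convex Nonsmooth Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's proximal bundle algorithm for a linear program with an added convex nonsmooth term is studied with unbounded proximal stepsizes. Suppose that the problem has a solution and that the stepsizes do not vanish too fast. Let $m$ be the line search parameter and $\tau_l$ the stepsize of the $l$-th serious step. If $\tau_{l+1}\le q\tau_l$, then the nonlinear variables converge for $q\le 1/(1-m)$, and their path has finite length for $q<1/(1-m)$. Both thresholds are sharp. When $(1-m)^l\tau_l$ is monotone, convergence holds on all problems exactly if this sequence is bounded. When $\tau_{l+1}/\tau_l\to q$, finite length holds on all problems exactly if $q<1/(1-m)$. An explicit adjustment of the line search parameter gives convergence and finite length with no upper restriction on the stepsizes. With least-norm tie-breaking, the positive results also cover the linear variables.

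**AMS subject classification.** Primary: 65K05. Secondary: 90C25.

**Key words:** Nonsmooth optimization, convex programming, linear constraints, bundle methods, convergence of iterates, self-contracted sequences

## 1. Introduction

We are concerned with the iterates of a bundle method for the problem

$$\text{minimize } F(z)=\langle c,y\rangle+f(x)\quad\text{over } z=(y,x)\in S=\{(y,x)\in\mathbb R^M\times\mathbb R^N: Ay+Bx\le b\}.\tag{1.1}$$

Here $f:\mathbb R^N\to\mathbb R$ is convex, and is known through its values and one subgradient $g_f(x)$ at each point. The set $S$ is nonempty and may be unbounded. We assume that no $y$ satisfies $Ay\le0$ and $\langle c,y\rangle<0$. This is automatic if (1.1) has a solution.

Kiwiel [K1], building on [K2], gave a method for (1.1) whose subproblems contain a proximal term in $x$ alone, with unit stepsize. For bounded $S$ he proved that the objective values tend to the minimum, that the nonlinear variables $x^k$ converge, and that a subsequence of $(y^k,x^k)$ converges to a solution.

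Later bundle methods vary the stepsize [K3]. The standard convergence theorem for them is found in [CL1] and [HL1, Theorem XV.3.2.2]. If the stepsizes of the serious steps have an infinite sum, the iterates form a minimizing sequence. If the stepsizes are also *bounded above* and a solution exists, the iterates converge. For unbounded stepsizes, the argument of [CL1] requires the errors, weighted by the stepsizes, to be summable, and the descent test does not ensure this. The efficiency estimates of [K4], [DG1], [LZ1] and [LZ2] address a different question, the number of iterations needed to reach a given accuracy.

Finite length of the path of iterates is a stronger property than convergence. It holds for many descent methods under a Kurdyka–Łojasiewicz inequality [ABS1], and for bundle methods under an error bound [ASSS1]. Without such assumptions it is known for the exact proximal point method [DDDL1] and for gradient and proximal gradient methods with suitable steps [GBR1], [BD1]. These methods generate self-contracted sequences, which bundle methods in general do not.

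We determine how fast the stepsizes may grow for each property to hold. Let $\tau_l$ and $\mu_l$ be the stepsize and line search parameter of the $l$-th serious step, where $0<m\le\mu_l<1$. Fix $T_0>0$ and put

$$T_l=T_0+\tau_1+\dots+\tau_l,\qquad \gamma_l=\frac{1-\mu_l}{\mu_l}\cdot\frac{\tau_l}{T_{l-1}}.\tag{1.2}$$

Suppose that (1.1) has a solution and that the stepsizes do not vanish too fast, in the sense of (2.4) below. We prove the following.

* If $\sum_l(\gamma_l-1)_+<\infty$, then $\{x^k\}$ converges. For prescribed schedules $(\tau_l,\mu_l)$ in which $\gamma_l-1$ eventually keeps one sign, this condition is also necessary for convergence on all problems.
* If $\limsup_l\gamma_l<1$, then $\sum_k|x^{k+1}-x^k|<\infty$. For prescribed schedules in which $\gamma_l$ has a limit and $\sup_l\mu_l<1$, this condition is also necessary for finite length on all problems.

Bounded stepsizes, including those of [K1], give $\gamma_l\to0$. Our conditions allow geometric growth under the usual descent test, and arbitrary growth after a simple adjustment of its parameter. If ties among the linear variables are broken by least norm, the conclusions hold for the whole sequence $(y^k,x^k)$.

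The energy function used below is the usual one for proximal methods (cf. [G1]). Uniqueness of accumulation points is obtained by subtracting two such energies, a variant of Opial's argument used for accelerated methods in [JR1] and [BFN1]. Our length estimate reduces the path to a bounded number of self-contracted subsequences. It then invokes a theorem of [DDDL1], whose method goes back to [MP1]. Examples of nonconvergence for other descent methods are given in [BP1]; our construction is different.

Section 2 states the method. Section 3 proves that the conditions are sufficient, and Section 4 treats their necessity. Section 5 contains concluding remarks.

We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The infimum in (1.1) is $F^*$ and the solution set is $\bar Z$. The projections of $S$ and $\bar Z$ on $\mathbb R^N$ are $X$ and $\bar X$.

## 2. The Method

The algorithm generates points $z^k=(y^k,x^k)\in S$ and trial points $\tilde z^k=(\tilde y^k,\tilde x^k)\in S$. For an index set $J^k\subset\{1,\dots,k\}$, let

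$$f_j(x)=f(\tilde x^j)+\langle g_f(\tilde x^j),x-\tilde x^j\rangle,\qquad \hat f^k=\max_{j\in J^k}f_j,\qquad \hat F^k(z)=\langle c,y\rangle+\hat f^k(x).$$

Thus $\hat F^k\le F$. Given a stepsize $t_k>0$, the point $\tilde z^{k+1}$ minimizes

$$\Phi_k(z)=\hat F^k(z)+|x-x^k|^2/2t_k$$

over $S$. It is found from the quadratic program

$$\begin{aligned}&\text{minimize } \langle c,y\rangle+u+|x-x^k|^2/2t_k\\ &\text{subject to } f_j(x)\le u \ \text{ for } j\in J^k,\qquad Ay+Bx\le b.\end{aligned}\tag{2.1}$$

For $x$ in the polyhedron $X$, let $h(x)$ and $Y(x)$ be the optimal value and solution set of the linear program $\min\{\langle c,y\rangle:Ay\le b-Bx\}$. By linear programming duality, $Y(x)\neq\emptyset$, and $h$ is the maximum of finitely many affine functions on $X$. Hence (2.1) is solvable, $\tilde x^{k+1}$ is unique, and $\tilde y^{k+1}$ may be any point of $Y(\tilde x^{k+1})$. We put

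$$d_x^k=\tilde x^{k+1}-x^k,\qquad v^k=\hat F^k(\tilde z^{k+1})-F(z^k).\tag{2.2}$$

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $z^1\in S$, $m\in(0,1)$, $m_1\in[m,1)$ and $t_1>0$. Put $\tilde z^1=z^1$, $J^1=\{1\}$ and $k=1$.

*Step 1 (Direction finding).* Solve (2.1) to get $\tilde z^{k+1}$ and Lagrange multipliers $\lambda_j^k$ of the constraints $f_j(x)\le u$. Put $\hat J^k=\{j\in J^k:\lambda_j^k\ne0\}$.

*Step 2 (Stopping criterion).* Stop if $v^k=0$.

*Step 3 (Line search).* If

$$F(\tilde z^{k+1})\le F(z^k)+m_kv^k,\tag{2.3}$$

put $z^{k+1}=\tilde z^{k+1}$ (a serious step). Otherwise put $z^{k+1}=z^k$ (a null step).

*Step 4 (Linearization updating).* Choose $J^{k+1}\subset\{1,\dots,k+1\}$ containing $\hat J^k\cup\{k+1\}$.

*Step 5 (Parameter updating).* Choose $t_{k+1}>0$ and $m_{k+1}\in[m,1)$, with $t_{k+1}\le t_k$ and $m_{k+1}\le m_k$ after a null step. Replace $k$ by $k+1$ and return to Step 1.

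The method of [K1], with zero stopping tolerance, is the case $t_k=1$, $m_k=m$ and $J^{k+1}=\hat J^k\cup\{k+1\}$.

Our only lower restriction on the stepsizes is

$$\begin{aligned}&\textstyle\sum_l\tau_l=\infty&&\text{if there are infinitely many serious steps},\\ &\textstyle\inf_kt_k>0&&\text{otherwise}.\end{aligned}\tag{2.4}$$

Some rule is needed if $\{y^k\}$ is to converge, since a variable $y_1\in[0,1]$ that occurs nowhere else in the problem could alternate between $0$ and $1$. Let $y(x)$ be the point of least norm in $Y(x)$. We say that the *least-norm rule* is used if $y^{k+1}=y(x^{k+1})$ at each serious step. This rule only selects among the solutions of (2.1), and changes neither $x^k$ nor $F(z^k)$.

## 3. Convergence

Throughout this section we assume (2.4). The first two lemmas are standard (cf. [K1], [CL1]). We prove them because our parameters vary.

**Lemma 3.1.** *For every $k$ and every $z=(y,x)\in S$,*

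$$|\tilde x^{k+1}-x|^2\le|x^k-x|^2-|d_x^k|^2+2t_k[F(z)-F(z^k)-v^k],\tag{3.1}$$

$$|d_x^k|^2\le-t_kv^k,\tag{3.2}$$

$$F(z)\ge F(z^k)+v^k-(|v^k|/t_k)^{1/2}|x-x^k|.\tag{3.3}$$

*Proof.* Since $\hat F^k$ is convex and $\tilde z^{k+1}$ minimizes $\Phi_k$ on $S$,

$$\Phi_k(z)\ge\Phi_k(\tilde z^{k+1})+|x-\tilde x^{k+1}|^2/2t_k.\tag{3.4}$$

Together with $\hat F^k\le F$ and (2.2), this gives (3.1). Taking $z=z^k$ gives (3.2). Finally,

$$|\tilde x^{k+1}-x|^2-|x^k-x|^2+|d_x^k|^2\ge-2|d_x^k|\,|x-x^k|,$$

so (3.1) and (3.2) imply (3.3). ∎

By (3.3), the algorithm can stop only at a solution. We therefore assume that it does not stop.

**Lemma 3.2.** *If all steps with $k\ge k_0$ are null, then $z^{k_0}\in\bar Z$.*

*Proof.* Let $k\ge k_0$ and $\phi_k=\Phi_k(\tilde z^{k+1})$. Deleting constraints with zero multipliers preserves optimality in (2.1). Hence (3.4) remains true when $J^k$ is replaced by $\hat J^k$ on its left side. Since $J^{k+1}\supset\hat J^k$ and $t_{k+1}\le t_k\le t_{k_0}$, we obtain

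$$\phi_{k+1}\ge\phi_k+|\tilde x^{k+2}-\tilde x^{k+1}|^2/2t_{k_0},\qquad F(z^{k_0})\ge\phi_k+|d_x^k|^2/2t_{k_0}.$$

Thus $\{\tilde x^k\}$ is bounded and $\tilde x^{k+1}-\tilde x^k\to0$. Since (2.3) fails and $k\in J^k$,

$$(1-m_{k_0})|v^k|\le f(\tilde x^{k+1})-\hat f^k(\tilde x^{k+1})\le f(\tilde x^{k+1})-f_k(\tilde x^{k+1}).$$

The right side tends to zero, because $f$ is Lipschitz on bounded sets. So $v^k\to0$, and (3.3) with (2.4) proves the claim. ∎

We now number the serious steps by $l=1,2,\dots$. Let $\xi_l$ and $F_l$ be the values of $x^k$ and $F(z^k)$ after $l$ serious steps, so that $\xi_0=x^1$ and $F_0=F(z^1)$. With $T_l$ and $\gamma_l$ given by (1.2), define

$$\delta_l=|\xi_l-\xi_{l-1}|,\qquad\Delta_l=F_{l-1}-F_l,\qquad E_l(z)=|\xi_l-x|^2+2T_l[F_l-F(z)].$$

If $\bar Z\ne\emptyset$, let

$$D^2=\min_{z\in\bar Z}E_0(z)=\operatorname{dist}(x^1,\bar X)^2+2T_0[F(z^1)-F^*].$$

**Lemma 3.3.** *For every serious step $l$ and every $z\in S$, we have $\delta_l^2\le\tau_l\Delta_l/m$ and*

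$$E_l(z)\le E_{l-1}(z)-\delta_l^2-2(1-\gamma_l)T_{l-1}\Delta_l.\tag{3.5}$$

*Proof.* At the corresponding iteration, (2.3) gives $-v^k\le\Delta_l/\mu_l$. The first claim follows from (3.2). By (3.1) and (1.2),

$$|\xi_l-x|^2+2\tau_l[F_l-F(z)]\le|\xi_{l-1}-x|^2-\delta_l^2+2\gamma_lT_{l-1}\Delta_l.$$

Adding the identity $2T_{l-1}[F_l-F(z)]=2T_{l-1}[F_{l-1}-F(z)]-2T_{l-1}\Delta_l$ gives (3.5). ∎

**Lemma 3.4.** *Suppose that there are infinitely many serious steps and that $\Gamma=\prod_l\max\{1,\gamma_l\}<\infty$. Then $F_l\downarrow F^*$. If $\bar Z\ne\emptyset$, then $F_l-F^*\le\Gamma D^2/2T_l$ and $\{\xi_l\}$ converges to a point of $\bar X$.*

*Proof.* Let $z\in S$ satisfy $F(z)\le F_l$ for all $l$. Then $2T_{l-1}\Delta_l\le E_{l-1}(z)$, so (3.5) yields

$$0\le E_l(z)\le\max\{1,\gamma_l\}E_{l-1}(z).$$

Thus $E_l(z)/\prod_{n\le l}\max\{1,\gamma_n\}$ is nonincreasing. It follows that $E_l(z)$ converges and is at most $\Gamma E_0(z)$. Since $T_l\to\infty$, we get $F_l\to F(z)$. No feasible value can therefore lie below $\lim_l F_l$, which proves $F_l\downarrow F^*$.

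Taking $z\in\bar Z$ gives the stated estimate and the boundedness of $\{\xi_l\}$. For $l\ge1$ we have $F_l=h(\xi_l)+f(\xi_l)$, and $h+f$ is continuous on the closed set $X$. Hence all accumulation points of $\{\xi_l\}$ lie in $\bar X$.

Let $x'$ and $x''$ be two accumulation points, with corresponding $z',z''\in\bar Z$. The sequence

$$E_l(z')-E_l(z'')=|\xi_l-x'|^2-|\xi_l-x''|^2$$

converges. Along two subsequences its limits are $-|x'-x''|^2$ and $|x'-x''|^2$, so $x'=x''$. ∎

We turn to the length of the path. A sequence $w^0,\dots,w^L$ is *self-contracted* if $|w^j-w^n|\le|w^i-w^n|$ whenever $i\le j\le n$. We use the following consequence of [DDDL1, Theorem 3.3] (see also [BD1, Section 2]). There is a constant $K_N\ge1$, depending only on $N$, such that every self-contracted sequence in $\mathbb R^N$ satisfies

$$\sum_{i=1}^L|w^i-w^{i-1}|\le K_N|w^0-w^L|.\tag{3.6}$$

This cannot be applied directly to $\{\xi_l\}$. For example, take $f(x)=\max\{x,-x/4\}$ on $[-1,1]$, $t_k=1$ and $m_k=1/16$. Starting from $1/4$, the algorithm visits $-3/4$, $-1/2$, $-1/4$ and $0$. The next lemma allows such violations, provided that later steps compensate for them.

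**Lemma 3.5.** *Let $\alpha\in(0,1]$. Let $w^r\in\mathbb R^N$ and $a_r\ge0$, $r=0,1,\dots$, satisfy $w^r=\bar w$ and $a_r=0$ for all large $r$, and suppose that*

$$|w^p-w^n|^2\le|w^r-w^n|^2+a_r^2-\alpha\sum_{r<i<p}a_i^2\qquad\text{whenever } r<p\le n.\tag{3.7}$$

*Then $\sum_ra_r\le19K_NH/\alpha$, where $H^2=|w^0-\bar w|^2+a_0^2$.*

*Proof.* Taking $r=0$ and $n$ large in (3.7), we find

$$|w^p-\bar w|\le H\ \text{ for all }p,\qquad\sum_{i\ge0}a_i^2\le2H^2/\alpha.\tag{3.8}$$

Let $W=\lceil8/\alpha\rceil$ and $\bar a_r=(a_{r+1}^2+\dots+a_{r+W}^2)^{1/2}$. Call $r$ *good* if $\alpha\bar a_r^2\ge2a_r^2$. All large indices are good. For good $r$, (3.7) gives

$$|w^p-w^n|^2\le|w^r-w^n|^2-\alpha\bar a_r^2/2\qquad\text{whenever } r+W<p\le n.\tag{3.9}$$

Consider the good indices in one residue class modulo $W+1$. By (3.9), the corresponding points form a self-contracted sequence, which is eventually equal to $\bar w$. By (3.6) and (3.8), its length is at most $K_NH$. By (3.9) with $n=p$, the step of this sequence that leaves $w^r$ has length at least $(\alpha/2)^{1/2}\bar a_r$.

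If $r$ is not good, then $\bar a_r\le(2/\alpha)^{1/2}a_r$. Writing $\Sigma=\sum_ra_r<\infty$ and adding over all indices, we obtain

$$\sum_r\bar a_r\le(2/\alpha)^{1/2}\,[\Sigma+(W+1)K_NH].$$

The Cauchy–Schwarz inequality gives $a_{r+1}+\dots+a_{r+W}\le W^{1/2}\bar a_r$. Each $a_i$ with $i\ge W$ occurs in $W$ of these sums. Since $2/\alpha\le W/4$,

$$\sum_{i\ge W}a_i\le W^{-1/2}\sum_r\bar a_r\le\tfrac12[\Sigma+(W+1)K_NH].$$

Also, by (3.8), $\sum_{i<W}a_i\le(2W/\alpha)^{1/2}H\le WH/2$. Adding these two estimates yields $\Sigma\le(2W+1)K_NH\le19K_NH/\alpha$. ∎

**Lemma 3.6.** *If $\bar Z\ne\emptyset$ and $\gamma_l\le\gamma<1$ for all $l$, where $\gamma>0$, then*

$$\sum_k|x^{k+1}-x^k|\le\frac{152\,K_ND}{m^{1/2}(1-\gamma)^{3/2}}.\tag{3.10}$$

*Proof.* Put $\beta=1-\gamma$. It suffices to bound $\delta_1+\dots+\delta_L$ for any finite $L$ not exceeding the number of serious steps.

(i) Let $i\le j\le n\le L$. Sum (3.5) over $i<l\le j$, taking for $z$ the iterate after $n$ serious steps. Since $T_i(F_i-F_n)-T_j(F_j-F_n)\le T_i(F_i-F_j)$, we get

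$$|\xi_j-\xi_n|^2\le|\xi_i-\xi_n|^2-\sum_{l=i+1}^j\big[\delta_l^2+2(\beta T_{l-1}-T_i)\Delta_l\big].\tag{3.11}$$

(ii) Put $i_0=0$. Let $i_{r+1}$ be the least $l\le L$ with $T_l\ge2T_{i_r}/\beta$, or $L$ if there is none. Block $r$ consists of the steps $i_r<l\le i_{r+1}$, and is empty for large $r$. Define

$$w^r=\xi_{i_r},\qquad a_r^2=\sum_{l\text{ in block }r}(\delta_l^2+2T_{i_r}\Delta_l).$$

Use (3.11) with $i=i_r$. The bracketed terms from block $r$ have sum at least $-a_r^2$. If $l$ lies in a block $s>r$, then $i_{r+1}\le i_s<L$, so $T_{l-1}\ge T_{i_s}\ge2T_{i_r}/\beta$. Hence $\beta T_{l-1}-T_{i_r}\ge\beta T_{i_s}/2$, and the terms from block $s$ have sum at least $\beta a_s^2/2$. Thus (3.7) holds with $\alpha=\beta/2$.

(iii) The last step of a nonempty block $r$ has length at most $a_r$. The stepsizes of its other steps add up to at most $2T_{i_r}/\beta$. Since $\delta_l\le(\tau_l\Delta_l/m)^{1/2}$, the Cauchy–Schwarz inequality bounds their total length by $a_r/(\beta m)^{1/2}$. Therefore

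$$\sum_{l\le L}\delta_l\le2(\beta m)^{-1/2}\sum_ra_r.$$

(iv) Choose $\bar z=(\bar y,\bar x)\in\bar Z$ with $E_0(\bar z)=D^2$. By (3.5), $|\xi_L-\bar x|^2+\sum_{l\le L}\delta_l^2\le D^2$. The number $H$ of Lemma 3.5 thus satisfies

$$H^2\le2|\xi_0-\bar x|^2+2|\xi_L-\bar x|^2+\sum_{l\le L}\delta_l^2+2T_0(F_0-F^*)\le4D^2.$$

Lemma 3.5 gives $\sum_ra_r\le76K_ND/\beta$, and (3.10) follows from (iii). ∎

For the linear variables we need a known property of polyhedral projections (cf. [Y1]).

**Lemma 3.7.** *The map $y(\cdot)$ is Lipschitz on $X$.*

*Proof.* We have $Y(x)=\{y:Cy\le e(x)\}$, where $C$ is $A$ with the row $c^T$ appended, and $e(x)=(b-Bx,h(x))$ is Lipschitz on $X$. Let $p(e)$ be the least-norm solution of $Cy\le e$, defined on the convex set of those $e$ for which the system is consistent. It suffices to show that $p$ is Lipschitz.

The optimality conditions give $p(e)=C_I^+e_I$, where $I$ is the active set and $C_I^+$ is the pseudoinverse; if $I$ is empty, $p(e)=0$. So $p$ is a selection from finitely many linear maps.

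If $e^n\to e$, Hoffman's error bound [H1] supplies solutions of $Cy\le e^n$ that tend to $p(e)$. Every accumulation point of the bounded sequence $p(e^n)$ therefore solves $Cy\le e$ and has norm at most $|p(e)|$. Thus $p$ is continuous. It is consequently piecewise affine on each segment, and the largest norm of the linear maps is a Lipschitz constant. ∎

Lemmas 3.2, 3.4, 3.6 and 3.7 together give our main result.

**Theorem 3.8.** *Suppose that problem (1.1) has a solution and that Algorithm 2.1 generates an infinite sequence for which (2.4) holds. Fix any $T_0>0$.*

*(i) If $\sum_l(\gamma_l-1)_+<\infty$, then $F(z^k)\downarrow F^*$ and $\{x^k\}$ converges to a point of $\bar X$. Under the least-norm rule, $\{z^k\}$ converges to a solution.*

*(ii) If $\gamma_l\le\gamma$ for all $l$ and some $\gamma\in(0,1)$, then in addition (3.10) holds. Under the least-norm rule, $\sum_k|z^{k+1}-z^k|<\infty$.*

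If only $\limsup_l\gamma_l<1$ is known, part (ii) applies after $T_0$ is increased. For the usual descent test we obtain the following.

**Corollary 3.9.** *Suppose that $\bar Z\ne\emptyset$, that (2.4) holds, and that $m_k=m$ for all $k$.*

*(i) If $\tau_{l+1}\le\tau_l/(1-m)$ for all $l$, the conclusions of Theorem 3.8(i) hold.*

*(ii) If $\tau_{l+1}\le q\tau_l$ for all $l$, where $1<q<1/(1-m)$, or if $\{\tau_l\}$ is bounded, the conclusions of Theorem 3.8(ii) hold for suitable $T_0$ and $\gamma$.*

*Proof.* Suppose $\tau_{l+1}\le q\tau_l$ with $q>1$, and take $T_0=\tau_1/(q-1)$. By induction, $T_{l-1}\ge\tau_l/(q-1)$. Hence $\gamma_l\le(q-1)(1-m)/m$. This bound equals $1$ for $q=1/(1-m)$ and is less than $1$ for smaller $q$. If instead $\tau_l\le\bar t$, then $T_0=2\bar t/m$ gives $\gamma_l\le1/2$. ∎

Faster growth can be accommodated by tightening the test.

**Corollary 3.10.** *Suppose that $\bar Z\ne\emptyset$ and that (2.4) holds. Fix $T_0>0$ and $\gamma\in(0,1)$. At an iteration $k$ preceded by exactly $l$ serious steps, let*

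$$m_k=\max\{m,\ t_k/(t_k+\gamma T_l)\}.$$

*Then all conclusions of Theorem 3.8 hold, however large the stepsizes are.*

*Proof.* We have $m_k\in[m,1)$, and $m_k$ does not increase after a null step. Moreover $(1-m_k)t_k/m_k\le\gamma T_l$, so $\gamma_{l+1}\le\gamma$. ∎

## 4. Divergence

A *schedule* is a sequence of pairs $(\tau_l,\mu_l)\in(0,\infty)\times[m,1)$ with $\sum_l\tau_l=\infty$. A run of Algorithm 2.1 *follows* it if $(t_k,m_k)=(\tau_l,\mu_l)$ whenever iteration $k$ is preceded by exactly $l-1$ serious steps. Such runs satisfy (2.4). A schedule *ensures convergence*, or *ensures finite length*, if $\{x^k\}$ has that property in every run that follows it, on every solvable problem (1.1).

Fix a schedule and $T_0>0$, and write $\kappa_l=1-\mu_l$. Given a set $Q$ of positive integers, define

$$\chi_l=\begin{cases}\kappa_l,&l\notin Q,\\(1+m)\kappa_l,&l\in Q,\end{cases}\qquad\Pi_l=\chi_1\cdots\chi_l,\qquad V_l=\Pi_lT_l,$$

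with $\Pi_0=1$. Then $\chi_l\le1-m^2$. By (1.2),

$$\frac{V_l}{V_{l-1}}=\begin{cases}\nu_l,&l\notin Q,\\(1+m)\nu_l,&l\in Q,\end{cases}\qquad\text{where }\nu_l=1+\mu_l(\gamma_l-1).\tag{4.1}$$

All our examples come from one construction in five variables. Three variables make the objective decrease only slightly more than (2.3) demands. One variable oscillates with prescribed amplitudes. The last supplies extra descent at the steps in $Q$.

**Lemma 4.1.** *Suppose that $\inf_l\gamma_l>0$. Let $Q$, integers $1\le l_1<l_2<\cdots$ and numbers $\rho_1\ge\rho_2\ge\dots>0$ satisfy*

$$\sum_{l\in Q}(V_l/\kappa_l)^{1/2}<\infty,\qquad\sum_i\rho_i^2/V_{l_i}<\infty.\tag{4.2}$$

*Then there are a problem (1.1), with $M=0$, $N=5$, $S$ a bounded box and $f$ Lipschitz, and a starting point with the following property. In the run that follows the schedule and uses $J^{k+1}=\hat J^k\cup\{k+1\}$, every step is serious, $f$ is differentiable at every iterate, and the first coordinate of $x^{l_i}$ is $(-1)^i\rho_i$.*

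*Proof.* (i) *The points.* Since $\kappa_l\tau_l=\gamma_l\mu_lT_{l-1}$, there is a constant $C$ with $T_l\le C\tau_l$ and $1\le C\kappa_l\tau_l$ for all $l$. Put

$$\varepsilon_l=4C\Pi_{l-1}\Pi_l+\begin{cases}4C\rho_i^2/T_l&\text{if }l=l_i,\\0&\text{otherwise.}\end{cases}$$

By (4.2), $\sigma=2\sum_l\varepsilon_l/\Pi_l$ is finite. Define

$$s_l=\Pi_{l-1}\Big(\frac12+\frac1\sigma\sum_{n\ge l}\frac{\varepsilon_n}{\Pi_n}\Big).$$

Then

$$\Pi_{l-1}/2\le s_l\le\Pi_{l-1},\qquad\chi_ls_l-s_{l+1}=\varepsilon_l/\sigma,\qquad s_{l+1}\le(1-m^2)s_l.\tag{4.3}$$

Let $u_l=(-1)^i\rho_i$ for $l_{i-1}<l\le l_i$, where $l_0=0$. Let $e^1,e^2,\dots$ run cyclically through the three coordinate vectors of $\mathbb R^3$. Put

$$a^l=(u_l,s_le^l)\in\mathbb R^4,\qquad p^l=(a^l-a^{l+1})/\tau_l.$$

We claim that, for all $j$ and $l$,

$$|\langle p^l,a^j-a^l\rangle|\le\varepsilon_n+\dots+\varepsilon_l,\qquad\text{where } n=\min\{j,l\}.\tag{4.4}$$

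The last three coordinates contribute at most

$$4s_ls_n/\tau_l\le4C\kappa_l\Pi_{l-1}\Pi_{n-1}\le4C\Pi_n\Pi_{n-1}.$$

The first coordinate contributes only if $l$ is one of the $l_i$. In that case let $i$ be the least index with $l_i\ge n$. Then $n\le l_i\le l$, and the contribution is at most $4\rho_i^2/\tau_l\le4C\rho_i^2/T_{l_i}$. This proves (4.4). In particular, taking $j=l+1$ gives $\tau_l|p^l|^2\le\varepsilon_l$.

(ii) *The affine pieces.* Put $\eta_l=2(\varepsilon_l+\varepsilon_{l+1})/m^2$. By (4.3), $\sum_l\eta_l/s_{l+1}<\infty$. Hence

$$\theta_l(s)=\sigma s+\sum_{n\ge l}\eta_n(s/s_{n+1}-1)$$

is an affine function of $s$, with slope $\sigma_l\in[\sigma,\sigma_1]$. We have $\theta_l(s_{l+1})=\theta_{l+1}(s_{l+1})$. Moreover, by (4.3),

$$\begin{aligned}\theta_j(s_j)-\theta_l(s_j)&=\sum_{n=j}^{l-1}\eta_n\Big(\frac{s_j}{s_{n+1}}-1\Big)\ge2(\varepsilon_j+\dots+\varepsilon_l)&&\text{if }j<l,\\ \theta_j(s_j)-\theta_l(s_j)&=\sum_{n=l}^{j-1}\eta_n\Big(1-\frac{s_j}{s_{n+1}}\Big)\ge2\varepsilon_l&&\text{if }j\ge l+2.\end{aligned}\tag{4.5}$$

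For $a=(u,r)\in\mathbb R\times\mathbb R^3$, let

$$\varphi_l(a)=\theta_l(\langle e^l,r\rangle)+\langle p^l,a-a^l\rangle.$$

Then $\varphi_j(a^j)=\theta_j(s_j)$. Since $\theta_l$ is increasing, (4.4) and (4.5) give

$$\varphi_l(a^j)\le\varphi_j(a^j)-\varepsilon_{\min\{j,l\}}\qquad\text{if }j\ne l,\ l+1.\tag{4.6}$$

For $j=l+1$ we have

$$\varphi_l(a^{l+1})=\theta_l(0)-\tau_l|p^l|^2<\theta_l(s_{l+1})=\varphi_{l+1}(a^{l+1}).\tag{4.7}$$

For $l\ge2$, the identity $\theta_l(0)-\theta_{l-1}(0)=\eta_{l-1}$ and (4.4) also give

$$\varphi_{l-1}(a^{l+1})\le\theta_{l-1}(0)+\varepsilon_{l-1}<\theta_l(0)-\varepsilon_l\le\varphi_l(a^{l+1}).\tag{4.8}$$

(iii) *The fifth variable.* Let

$$\pi_l=\sum_{n\in Q,\ n\ge l}\Big(\frac{\sigma_1\Pi_n}{\kappa_n\tau_n}\Big)^{1/2}.$$

Changing the order of summation and using $T_n\le C\tau_n$, we find

$$\sum_l\tau_l\pi_l\le\sum_{n\in Q}(C\sigma_1V_n/\kappa_n)^{1/2}<\infty.$$

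Put

$$w_l=\sum_{n\ge l}\tau_n\pi_n,\qquad \psi_l(w)=\sum_{n\ge l}\tau_n\pi_n^2+\pi_l(w-w_l).$$

Because $\{\pi_l\}$ is nonnegative and nonincreasing,

$$\psi_l(w_j)\le\psi_j(w_j)\ \text{ for all } j,l,\quad\text{with equality if }j=l+1.\tag{4.9}$$

(iv) *The problem.* Define

$$f_l(a,w)=\varphi_l(a)+\psi_l(w),\qquad f=\sup_lf_l,\qquad x^l=(a^l,w_l),$$

$$S=[-\rho_1,\rho_1]\times[0,1]^3\times[0,w_1+1].$$

The gradients of the $f_l$ are bounded, and $f_l(x^1)\le f_1(x^1)$. So $f$ is finite, convex and Lipschitz. By (4.6), (4.7) and (4.9), $\sup_{l\ne j}f_l(x^j)<f_j(x^j)$. Thus $f=f_j$ near $x^j$, and $f_j$ is the only linearization of $f$ at $x^j$.

(v) *The run.* Start at $x^1$. Suppose that iteration $l$ begins at $x^l$ with $J^l=\{l-1,l\}$, or with $J^1=\{1\}$ if $l=1$.

The gradient of $f_l+|\cdot-x^l|^2/2\tau_l$ at $x^{l+1}$ is $(0,\sigma_le^l,0)$. The coordinate $\langle e^l,r\rangle$ is nonnegative on $S$ and vanishes at $x^{l+1}$. Hence $x^{l+1}$ minimizes this function on $S$. For $l\ge2$, (4.8) and (4.9) give $f_{l-1}(x^{l+1})<f_l(x^{l+1})$. So $x^{l+1}$ is the trial point, and $\hat J^l=\{l\}$.

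It remains to check (2.3). We have

$$f(x^l)-f(x^{l+1})=\sigma_l(s_l-s_{l+1})+\tau_l\pi_l^2,\qquad -v^l=\sigma_ls_l+\tau_l|p^l|^2+\tau_l\pi_l^2>0.$$

Therefore

$$f(x^l)-f(x^{l+1})+\mu_lv^l\ge\big[\sigma_l(\chi_ls_l-s_{l+1})-\varepsilon_l\big]+\big[\kappa_l\tau_l\pi_l^2-\sigma_l(\chi_l-\kappa_l)s_l\big].$$

The first bracket is nonnegative by (4.3). The second is nonnegative for $l\notin Q$, since then $\chi_l=\kappa_l$. For $l\in Q$ it is nonnegative because $\kappa_l\tau_l\pi_l^2\ge\sigma_1\Pi_l\ge\sigma_l\chi_ls_l$. The step is thus serious, and the induction continues. ∎

**Theorem 4.2.** *Fix a schedule and $T_0>0$.*

*(i) Suppose that $\gamma_l\le1$ for all large $l$, or that $\gamma_l\ge1$ for all large $l$. Then the schedule ensures convergence if and only if $\sum_l(\gamma_l-1)_+<\infty$.*

*(ii) Suppose that $\sup_l\mu_l<1$ and $\gamma_l\to\gamma\in[0,\infty]$. Then the schedule ensures finite length if and only if $\gamma<1$.*

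*In both cases, failure occurs on a problem of the kind described in Lemma 4.1.*

*Proof.* Sufficiency follows from Theorem 3.8 and the remark after it.

(i) If the series diverges, then $\gamma_l\ge1$ for all large $l$. Take $Q=\emptyset$. By (4.1) and $\mu_l\ge m$, we have $V_l\to\infty$. Choose $l_i$ with $V_{l_i}\ge2^i$, and let $\rho_i=1$. Lemma 4.1 gives a run whose first coordinate takes each of the values $\pm1$ infinitely often.

(ii) If $\gamma>1$, part (i) gives a run that does not converge, and hence has infinite length. Let $\gamma=1$, so that $\nu_l\to1$. We construct $Q$, $\{l_i\}$ and $\{\rho_i\}$ by scanning the positive integers in stages $n=1,2,\dots$. An index belongs to $Q$ or to $\{l_i\}$ only if it is assigned there. Stage $n$ has three parts.

First, skip indices until all the remaining ones satisfy

$$\nu_l\ge2^{-1/8^n},\qquad 1+m/2\le(1+m)\nu_l\le3.$$

Next, put successive indices $l$ into $Q$ as long as $V_{l-1}<4^{-n}$. By (4.1), the corresponding values $V_l$ increase by factors of at least $1+m/2$ and stay below $3\cdot4^{-n}$. So this part is finite. As $\inf_l\kappa_l>0$, it contributes $O(2^{-n})$ to the first series in (4.2).

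Finally, append the next $8^n$ indices to $\{l_i\}$, each with $\rho_i=8^{-n}$. For these indices $V_l\ge4^{-n}/2$, so they contribute at most $2^{1-n}$ to the second series in (4.2).

Thus (4.2) holds, while each stage adds $1$ to $\sum_i\rho_i$. The run of Lemma 4.1 has infinite length. ∎

For the usual descent test, these criteria can be read directly from the stepsizes.

**Corollary 4.3.** *Consider a schedule with $\mu_l=m$ for all $l$.*

*(i) If $\omega_l=(1-m)^l\tau_l$ is monotone, the schedule ensures convergence if and only if $\{\omega_l\}$ is bounded.*

*(ii) If $\tau_{l+1}/\tau_l\to q\in[1,\infty]$, the schedule ensures finite length if and only if $q<1/(1-m)$.*

*Proof.* (i) Take $T_0=\omega_1/m$ and $Q=\emptyset$. Then

$$V_l=(1-m)V_{l-1}+\omega_l,\qquad \gamma_l=\omega_l/(mV_{l-1}).$$

Thus $\gamma_1=1$, and for $l\ge1$ the number $mV_l$ is a convex combination of $\omega_1,\dots,\omega_l$. If $\{\omega_l\}$ is nonincreasing, it is bounded and $\gamma_l\le1$. If it is nondecreasing, then $\gamma_l\ge1$ and $\omega_l\le V_l\le\omega_l/m$. In this case (4.1) shows that $\sum_l(\gamma_l-1)<\infty$ exactly when $\{\omega_l\}$ is bounded. Apply Theorem 4.2(i).

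(ii) By the Stolz–Cesàro theorem, $\tau_l/T_{l-1}\to q-1$. Hence $\gamma_l\to(q-1)(1-m)/m$, and Theorem 4.2(ii) applies. ∎

## 5. Conclusions

We have replaced the upper bound on the stepsizes in the convergence theorem for the proximal bundle method by sharp growth conditions. For solvable problems, a fixed line search parameter $m$ and stepsizes $\tau_l=q^l$ with $q\ge1$, there are three cases.

* If $q<1/(1-m)$, then $\{x^k\}$ converges and has finite length.
* If $q=1/(1-m)$, it converges but may have infinite length.
* If $q>1/(1-m)$, it may fail to converge, even on a box in $\mathbb R^5$.

The test of Corollary 3.10 restores both properties for arbitrarily large stepsizes. Under the least-norm rule, the positive results hold for the linear variables as well.

We have not characterized the schedules in which $\gamma_l$ oscillates about $1$. Nor do our results bound the number of null steps, which may increase with the stepsize and with the line search parameter.
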